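# The Cost of Random Links in Distributed Primal Decomposition: Sharp Worst-Case Rates via Hitting Times

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we ask how much the Distributed Primal Decomposition algorithm of Camisa, Farina, Notarnicola and Notarstefano loses when its links are drawn at random. For general nonsmooth convex problems, its known guarantees are no better than $1/\sqrt T$ after $T$ iterations, on fixed and random graphs alike. We leave the algorithm unchanged and optimize its step-sizes, which are set in advance for a given horizon. With one coupling constraint and a fixed connected graph, the last iterate then has error $O(1/T)$, without smoothness, strong convexity or averaging. For three or more agents and uniformly drawn links, this is the only such case. If links are inactive with positive probability, or if there are two or more coupling constraints, the best rate is $1/\sqrt T$, in the worst case over problems and choices of local multipliers. For one constraint, we determine the optimal error up to universal constants, for every connected graph, every law of the number of active links and all large $T$. The main tool is a time-uniform bound, in terms of random walk hitting times, on the distance between the algorithm and a centralized proximal point method.**

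## I. Introduction

In constraint-coupled optimization, the agents of a network minimize a sum of private costs while sharing a few limited resources. Distributed Primal Decomposition [1] gives each agent an allocation of the resources and moves them along the active links, toward the agents with larger Lagrange multipliers. It extends the fixed-graph scheme of [2] to a model in which a random number of links is drawn at each iteration. Its analysis treats the links as the blocks of a randomized subgradient method, which suggests that randomness costs only a constant factor. We ask whether this is so when the step-sizes are chosen as well as possible.

In [1], almost sure convergence is established for square-summable step-sizes. The journal version [3] gives a rate $O(1/\sqrt t)$ toward a neighborhood of the optimum for constant step-sizes, and a rate $O(1/\log t)$ for step-sizes of order $1/t$. Faster rates for related iterations use smoothness [4], [5] or strong convexity [6], or add proximal terms to the local problems [7]. For the centralized subgradient method, horizon-dependent schedules give the last iterate the rate $1/\sqrt T$ [8], [9], which is optimal when the dimension is unrestricted. In [10], it is shown that constant step-sizes give the same order in every fixed dimension. Our analysis is close in spirit to the perceptron cycling theorem [11], [12], by which relaxation steps along finitely many directions stay bounded. It is also related to the comparison of rounded and continuous load balancing in [13].

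This paper makes three contributions. First, for a single resource on a fixed graph, we show that long, stagewise decreasing step-sizes give the unmodified algorithm an $O(1/T)$ error. Second, for a single resource and at least three agents, we show that the best worst-case error for large $T$ is of order

$$\frac{RM}{\sigma}\left(\frac{\sqrt{BH}}{T}+\sqrt{\frac{qN}{T}}\right).$$

Here $R$ is the initial distance, $M$ is the penalty parameter, and $N$, $B$, $H$ are the number of nodes, the number of edges and the maximum hitting time of the graph. The number $\sigma$ is the probability that a given link is active, and $q$ is the probability that it is active while another given link is not. Thus, dropping one random link per iteration squares the dependence of the iteration count on the accuracy. Third, we show that with two resources no predetermined schedule beats $1/\sqrt T$ in the worst case, even on a fixed graph. To the best of our knowledge, both the $O(1/T)$ rate and this separation are new.

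Section II gives the set-up, and Section III states the results. The upper bounds are proved in Section IV and the lower bounds in Section V. Section VI evaluates the rates on some networks.

## II. Optimization Set-up and Preliminaries

### A. Constraint-Coupled Problem and Its Relaxation

We consider $N\ge3$ agents and the problem

$$\min_{\mathbf x_1\in X_1,\dots,\mathbf x_N\in X_N}\ \sum_{i=1}^N f_i(\mathbf x_i)\quad\text{subj. to}\quad\sum_{i=1}^N\mathbf g_i(\mathbf x_i)\le\mathbf 0,\tag{1}$$

where $f_i:\mathbb R^{n_i}\to\mathbb R$ and $\mathbf g_i:\mathbb R^{n_i}\to\mathbb R^S$. A penalty parameter $M>0$ is given.

*Assumption 2.1:* Each $X_i$ is non-empty, convex and compact. Each $f_i$ and each component of $\mathbf g_i$ is convex. Problem (1) satisfies Slater's condition and has a Lagrange multiplier with $\|\boldsymbol\mu^\star\|_1\le M/2$. □

Given an allocation $\mathbf y_i\in\mathbb R^S$, agent $i$ solves

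$$p_i(\mathbf y_i)\triangleq\min_{\mathbf x_i\in X_i,\ \rho_i\ge0}\big\{f_i(\mathbf x_i)+M\rho_i\ :\ \mathbf g_i(\mathbf x_i)\le\mathbf y_i+\rho_i\mathbf 1\big\}.\tag{2}$$

The function $p_i$ is finite and convex. The multipliers of (2) are exactly the elements of $-\partial p_i(\mathbf y_i)$ [14, Section 5.4.4], and they satisfy $\boldsymbol\mu_i\ge\mathbf 0$ and $\|\boldsymbol\mu_i\|_1\le M$. Let $p(\mathbf y)=\sum_ip_i(\mathbf y_i)$ and $\mathcal Y=\{\mathbf y:\sum_i\mathbf y_i=\mathbf 0\}$. The minimum of $p$ over $\mathcal Y$ is attained and equals the optimal cost $f^\star$ of (1) [1, Lemmas 2.3 and 2.4].

The *error* of $\mathbf y\in\mathcal Y$ is $\varepsilon=p(\mathbf y)-f^\star$. By duality, the solutions of (2) satisfy $\sum_if_i(\mathbf x_i)\ge f^\star-\frac M2\sum_i\rho_i$. Hence the error controls both optimality and feasibility:

$$\Big|\sum_if_i(\mathbf x_i)-f^\star\Big|\le\varepsilon,\qquad\sum_i\mathbf g_i(\mathbf x_i)\le\frac{2\varepsilon}{M}\mathbf 1.$$

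### B. Harmonic Functions and Hitting Times

The underlying graph $\mathcal G_u$ is undirected and connected, with $B$ edges, degrees $d_i$ and Laplacian $L$. We write $i\sim j$ for adjacency, $\mathbf e_i$ for the coordinate vectors, and $L$ also for $L\otimes I_S$. We equip $\mathcal Y$ with the inner product $\langle\mathbf y,\mathbf y'\rangle=\mathbf y^\top L^\dagger\mathbf y'$ and its norm $\|\cdot\|$. Thus $\|\mathbf y\|^2$ is the least sum of squares of edge flows producing $\mathbf y$. Up to a factor $\sqrt2$, this is the distance induced by the edge variables of [1].

We use some standard facts [15, Chapter 2]. A vector $\mathbf w\in\mathbb R^N$ is *harmonic* at $i$ if $(L\mathbf w)_i=0$. For a non-empty set $A$ of nodes, let $\Pi_A\mathbf w$ be the unique vector that equals $\mathbf w$ on $A$ and is harmonic elsewhere. The map $\Pi_A$ is linear, preserves order and fixes $\mathbf 1$. Moreover, $\Pi_A\mathbf w\le\mathbf w$ whenever $(L\mathbf w)_i\ge0$ for all $i\notin A$.

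Let $\mathbf h_A(i)$ be the expected time for simple random walk from $i$ to reach $A$. Then $\mathbf h_A$ vanishes on $A$, and $(L\mathbf h_A)_i=d_i$ off $A$. The *maximum hitting time* is $H=\max_{i,k}\mathbf h_{\{k\}}(i)\ge1$.

## III. Distributed Primal Decomposition and Its Optimal Rates

### A. Communication Model

We use the model of [1]. At each iteration, independently of the past, a number $b^t\in\{1,\dots,B\}$ is drawn from a law $\nu$, and a uniformly random set of $b^t$ edges is activated. Let $L^t$ be the Laplacian of the active edges, and set

$$\sigma=\frac{\mathbb E[b^t]}{B},\qquad q=\frac{\mathbb E[b^t(B-b^t)]}{B(B-1)}.$$

The graph is *fixed* if $b^t=B$ almost surely. This is equivalent to $q=0$.

### B. Algorithm and Main Results

Starting from $\mathbf y^0\in\mathcal Y$, each agent computes a multiplier $\boldsymbol\mu_i^t$ of (2) at $\mathbf y_i^t$ and exchanges it with its current neighbors. The allocations are then updated by

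$$\mathbf y^{t+1}=\mathbf y^t+\alpha^tL^t\boldsymbol\mu^t.\tag{3}$$

Fix $R>0$. An *instance* consists of:

- a problem satisfying Assumption 2.1;
- an initial allocation $\mathbf y^0\in\mathcal Y$ within distance $R$ of a minimizer of $p$ over $\mathcal Y$;
- a rule that chooses among the multipliers of (2) at time $t$, using only the graphs drawn before $t$.

The best guarantee obtainable from deterministic step-sizes, with $S$ coupling constraints, is

$$\mathrm{Err}_S(T)=\inf_{\alpha^0,\dots,\alpha^{T-1}\ge0}\ \sup_{\text{instances}}\ \mathbb E\big[p(\mathbf y^T)-f^\star\big].$$

Our upper bounds use the following schedule.

> **Long-Step Schedule** (horizon $T\ge1$, parameter $a>0$)
>
> Let $n=2^K$ be the largest power of two with $n\le T+1$.
>
> For $m=1,\dots,K$, run $n_m=2^{-m}n$ iterations of (3) with step-size $\alpha_m=4^{-m}a$.
>
> Set any remaining step-sizes to zero.

Stages of halving length appear in [8]. There, the step-size starts at order $1/\sqrt T$ and is halved at each stage. Here it is divided by four, and on a fixed graph its initial value does not depend on $T$. Define

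$$\Phi(T)=\frac{RM}{\sigma}\left(\frac{\sqrt{BH}}{T}+\sqrt{\frac{qN}{T}}\right).$$

*Theorem 3.1:* Let $S=1$. For every instance, every $T\ge1$ and every $a>0$, the Long-Step Schedule gives

$$\mathbb E\big[p(\mathbf y^T)-f^\star\big]\le\frac1{\sigma n}\left(\frac{8R^2}{a}+50\,aM^2(BH+qNn)\right).\tag{4}$$

For $a=2R/(5M\sqrt{BH+qNn})$, the right-hand side is at most $80\,\Phi(T)$. □

On a fixed graph, every constant $a$ gives the rate $O(1/T)$, so the agents need to know neither $R$ nor $H$. With the tuned value, the bound improves on the usual $RM\sqrt{B/T}$ once $T$ exceeds a constant multiple of $H$.

*Theorem 3.2:* There is a universal constant $c>0$ with the following property. For every connected $\mathcal G_u$ with $N\ge3$ and every $\nu$, there is $T_0=T_0(\mathcal G_u,\nu)$ such that

$$c\,\Phi(T)\le\mathrm{Err}_1(T)\le80\,\Phi(T)\qquad\text{for all }T\ge T_0.\qquad\square$$

*Theorem 3.3:* Let $S\ge2$. For $T\ge T_0$, the ratio of $\mathrm{Err}_S(T)$ to $RM/\sqrt T$ lies between two positive constants that depend only on $\mathcal G_u$ and $\nu$. On a fixed graph, $\mathrm{Err}_S(T)\ge RM/(16\sqrt T)$ for every $T\ge1$. □

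*Remark 3.4:* The lower bounds concern iteration (3) with predetermined step-sizes, and say nothing about other algorithms. The hard instances depend on the horizon and on the schedule. They also use the freedom, left open in [1], to choose any multiplier when (2) has several. □

## IV. Algorithm Analysis

In this section, we compare (3) with a centralized proximal point method driven by the same link noise. We first show that, for $S=1$, their distance stays bounded in time. We then turn this bound into a last-iterate rate.

### A. A Hitting-Time Bound for Relaxation Sequences

Let $D(\mathbf w)=\mathbf w^\top L\mathbf w$. The next lemma is a quantitative counterpart, for graph Laplacians, of the boundedness theorem in [11].

*Lemma 4.1:* Let $\beta>0$, and let $\mathbf w^0=\mathbf 0,\mathbf w^1,\dots\in\mathbb R^N$ satisfy, for all $t$ and $i$,

$$|(L\mathbf w^{t+1})_i|>\beta d_i\ \Longrightarrow\ (w_i^{t+1}-w_i^t)\,(L\mathbf w^{t+1})_i\le0.\tag{5}$$

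Then $D(\mathbf w^t)\le2BH\beta^2$ for all $t$.

*Proof:* Fix $\gamma>\beta$. For non-empty sets $A$ of nodes, define

$$V_A(\mathbf w)=D(\Pi_A\mathbf w)+\gamma^2D(\mathbf h_A),\qquad V(\mathbf w)=\max_AV_A(\mathbf w).$$

We show that $V(\mathbf w^t)$ is non-increasing.

*Step 1: changing $A$ by one node.* For $j\notin A$, let $\boldsymbol\varphi=\Pi_{A\cup\{j\}}\mathbf e_j$ and $s=w_j-(\Pi_A\mathbf w)_j$. By uniqueness of harmonic extensions,

$$\Pi_{A\cup\{j\}}\mathbf w=\Pi_A\mathbf w+s\boldsymbol\varphi,\qquad\mathbf h_A=\mathbf h_{A\cup\{j\}}+\mathbf h_A(j)\boldsymbol\varphi.\tag{6}$$

In each sum, one term vanishes wherever the other is not harmonic. Both sums are therefore orthogonal for $D$, and

$$V_{A\cup\{j\}}(\mathbf w)-V_A(\mathbf w)=D(\boldsymbol\varphi)\big(s^2-\gamma^2\mathbf h_A(j)^2\big),\tag{7}$$

where $D(\boldsymbol\varphi)=(L\boldsymbol\varphi)_j>0$.

*Step 2: maximizing sets.* Suppose that $A$ attains $V(\mathbf w)$ and $|A|\ge2$. Put $\bar{\mathbf w}=\Pi_A\mathbf w$ and fix $i\in A$.

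Adding a node cannot increase $V_A$, so (7) gives $|\mathbf w-\bar{\mathbf w}|\le\gamma\mathbf h_A$ entrywise. Both sides vanish at $i$. Summing over the neighbors of $i$ gives

$$|(L\mathbf w)_i-(L\bar{\mathbf w})_i|\le-\gamma(L\mathbf h_A)_i.\tag{8}$$

Removing $i$ cannot increase $V_A$ either. Apply Step 1 to the set $A'=A\setminus\{i\}$ and the node $i$. By (7), $|s|\ge\gamma\mathbf h_{A'}(i)$. Applying $L$ to (6) and reading entry $i$, we find

$$(L\bar{\mathbf w})_i=sD(\boldsymbol\varphi),\qquad d_i=(L\mathbf h_A)_i+\mathbf h_{A'}(i)D(\boldsymbol\varphi).$$

Hence $|(L\bar{\mathbf w})_i|\ge\gamma d_i-\gamma(L\mathbf h_A)_i$. Together with (8), this shows that $(L\mathbf w)_i$ has the sign of $(L\bar{\mathbf w})_i$, and that $|(L\mathbf w)_i|\ge\gamma d_i>\beta d_i$.

*Step 3: monotonicity.* Take $\mathbf w=\mathbf w^{t+1}$ and a maximizing set $A$. The function $V_A$ is convex, and its gradient at $\mathbf w$ is $2L\bar{\mathbf w}$. This gradient is supported on $A$, and it is zero if $|A|=1$. By Step 2 and (5),

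$$V(\mathbf w^t)\ge V_A(\mathbf w^{t+1})+2(L\bar{\mathbf w})^\top(\mathbf w^t-\mathbf w^{t+1})\ge V(\mathbf w^{t+1}).$$

Taking $A$ to be the set of all nodes shows that $D\le V$. Also, $D(\mathbf h_A)=\sum_id_i\mathbf h_A(i)\le2BH$ for every $A$. Thus $D(\mathbf w^t)\le V(\mathbf 0)\le2BH\gamma^2$, and we let $\gamma\downarrow\beta$. ■

### B. Comparison with a Proximal Point Method

Rewrite (3) as

$$\mathbf y^{t+1}=\mathbf y^t+\eta^tL\boldsymbol\mu^t+\boldsymbol\xi^t,\qquad\eta^t=\frac{\alpha^tb^t}{B},\qquad\boldsymbol\xi^t=\alpha^t\Big(L^t-\frac{b^t}{B}L\Big)\boldsymbol\mu^t.$$

Given the past and $b^t$, the noise $\boldsymbol\xi^t$ has mean zero. Let $\chi_e$ indicate that edge $e$ is active. For vectors $\mathbf v_e$ in a Euclidean space, sampling without replacement gives

$$\mathbb E\Big[\Big\|\sum_e\Big(\chi_e-\frac bB\Big)\mathbf v_e\Big\|^2\ \Big|\ b^t=b\Big]=\frac{b(B-b)}{B(B-1)}\Big(\sum_e\|\mathbf v_e\|^2-\frac1B\Big\|\sum_e\mathbf v_e\Big\|^2\Big).\tag{9}$$

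For $S=1$, take $\mathbf v_e=(\mu_i^t-\mu_j^t)(\mathbf e_i-\mathbf e_j)$, where $e=\{i,j\}$. As in graph sparsification [16], we use Foster's identity $\sum_e\|\mathbf e_i-\mathbf e_j\|^2=\operatorname{tr}(L^\dagger L)=N-1$. It yields

$$\mathbb E\|\boldsymbol\xi^t\|^2\le(\alpha^t)^2qNM^2.\tag{10}$$

For $\lambda>0$ and $\mathbf y\in\mathcal Y$, define the Moreau envelope

$$\Psi_\lambda(\mathbf y)=\min_{\mathbf u\in\mathcal Y}\Big\{p(\mathbf u)+\frac{\|\mathbf u-\mathbf y\|^2}{2\lambda}\Big\},$$

and call the minimizer $\operatorname{prox}_\lambda(\mathbf y)$. Consider a stage $t_0\le t<t_1$ with constant step-size $\alpha>0$. Its *comparison sequence* is

$$\hat{\mathbf y}^{t_0}=\mathbf y^{t_0},\qquad\check{\mathbf y}^t=\operatorname{prox}_{\eta^t}(\hat{\mathbf y}^t),\qquad\hat{\mathbf y}^{t+1}=\check{\mathbf y}^t+\boldsymbol\xi^t.$$

*Proposition 4.2:* For every realization of the graphs and every $t_0\le t\le t_1$:

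(i) $\|\mathbf y^t-\hat{\mathbf y}^t\|^2\le2B\alpha^2M^2(t-t_0)$, for any $S$;

(ii) $\|\mathbf y^t-\hat{\mathbf y}^t\|^2\le2B\alpha^2M^2H$, if $S=1$.

*Proof:* By optimality, $\check{\mathbf y}^t=\hat{\mathbf y}^t+\eta^tL\hat{\boldsymbol\mu}^t$ with $\hat{\boldsymbol\mu}_i^t\in-\partial p_i(\check{\mathbf y}_i^t)$. Put $\boldsymbol\Delta^t=\mathbf y^t-\hat{\mathbf y}^t$, $\mathbf v=L\boldsymbol\mu^t$ and $\hat{\mathbf v}=L\hat{\boldsymbol\mu}^t$. The noise cancels, and

$$\boldsymbol\Delta^{t+1}=\boldsymbol\Delta^t+\eta^t(\mathbf v-\hat{\mathbf v})=\mathbf y^t-\check{\mathbf y}^t+\eta^t\mathbf v.\tag{11}$$

Monotonicity of $\partial p$ gives $\langle\mathbf v-\hat{\mathbf v},\mathbf y^t-\check{\mathbf y}^t\rangle\le0$. Expanding $\|\boldsymbol\Delta^t\|^2$ with (11), we get

$$\|\boldsymbol\Delta^{t+1}\|^2\le\|\boldsymbol\Delta^t\|^2+(\eta^t)^2\big(\|\mathbf v\|^2-\|\hat{\mathbf v}\|^2\big).$$

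Since $\eta^t\le\alpha$ and $\|\mathbf v\|^2=\sum_{e=\{i,j\}}\|\boldsymbol\mu_i^t-\boldsymbol\mu_j^t\|_2^2\le2BM^2$, this proves (i).

For (ii), write $\boldsymbol\Delta^t=L\mathbf w^t$, with $\mathbf w^{t_0}=\mathbf 0$ and $\mathbf w^{t+1}=\mathbf w^t+\eta^t(\boldsymbol\mu^t-\hat{\boldsymbol\mu}^t)$. Suppose that $(L\mathbf w^{t+1})_i>\alpha Md_i$. Since $\eta^t|v_i|\le\alpha Md_i$, (11) gives $y_i^t>\check y_i^t$. As $p_i$ is a convex function of one variable, $\mu_i^t\le\hat\mu_i^t$, and so $w_i^{t+1}\le w_i^t$. The opposite sign is symmetric. Thus (5) holds with $\beta=\alpha M$, and Lemma 4.1 bounds $\|\boldsymbol\Delta^t\|^2=D(\mathbf w^t)$. ■

### C. Last-Iterate Rate

The test point in part (iv) of the next lemma adapts the moving comparator of [9].

*Lemma 4.3:* Let $\lambda,\eta>0$ and $\mathbf y,\mathbf y'\in\mathcal Y$. Then:

(i) $\Psi_\lambda$ is non-increasing in $\lambda$, and for $S=1$ it satisfies $p-\lambda BM^2/2\le\Psi_\lambda\le p$;

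(ii) $\mathbb E\Psi_\lambda(\mathbf y+\boldsymbol\xi)\le\Psi_\lambda(\mathbf y)+\mathbb E\|\boldsymbol\xi\|^2/(2\lambda)$ for every zero-mean random $\boldsymbol\xi\in\mathcal Y$;

(iii) $\Psi_\lambda(\mathbf y)\le\Psi_{\lambda/2}(\mathbf y')+\|\mathbf y-\mathbf y'\|^2/\lambda$;

(iv) $\Psi_\lambda(\operatorname{prox}_\eta(\mathbf y))\le\Psi_{\lambda+\eta}(\mathbf y)$.

*Proof:* Part (i) follows from the definition, since for $S=1$ the function $p$ is $M\sqrt B$-Lipschitz on $\mathcal Y$. For (ii) and (iii), use the minimizer of the envelope on the right as a test point on the left.

For (iv), let $\check{\mathbf y}=\operatorname{prox}_\eta(\mathbf y)$ and $\mathbf u=\operatorname{prox}_{\lambda+\eta}(\mathbf y)$. Strong convexity of the proximal problem gives

$$2\eta\big(p(\check{\mathbf y})-p(\mathbf u)\big)\le\|\mathbf u-\mathbf y\|^2-\|\mathbf u-\check{\mathbf y}\|^2.$$

Using the test point $(\lambda\mathbf u+\eta\check{\mathbf y})/(\lambda+\eta)$ and the convexity of $p$, we obtain

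$$\Psi_\lambda(\check{\mathbf y})\le p(\mathbf u)+\frac{\|\mathbf u-\mathbf y\|^2-\|\mathbf u-\check{\mathbf y}\|^2}{2(\lambda+\eta)}+\frac{\lambda\|\mathbf u-\check{\mathbf y}\|^2}{2(\lambda+\eta)^2}\le\Psi_{\lambda+\eta}(\mathbf y).\qquad\blacksquare$$

*Proof of Theorem 3.1:* Set $\lambda_m=8^{-m}\sigma an/16$ for $0\le m\le K$. Consider stage $m\ge1$, which occupies the times $t_0\le t<t_1$ and satisfies $\sigma\alpha_mn_m=16\lambda_m$. Let

$$\Lambda_t=\frac{\lambda_m}2+\sum_{s=t}^{t_1-1}\eta^s.$$

Condition on all the numbers $b^s$. Then each $\Lambda_t$ is deterministic, and $\boldsymbol\xi^t$ still has mean zero given the past. Apply Lemma 4.3 (ii) and (iv), and then remove the conditioning, to get

$$\mathbb E\Psi_{\Lambda_{t+1}}(\hat{\mathbf y}^{t+1})\le\mathbb E\Psi_{\Lambda_t}(\hat{\mathbf y}^t)+\mathbb E\|\boldsymbol\xi^t\|^2/\lambda_m.$$

Sum over the stage. By (10), Lemma 4.3 (iii) and Proposition 4.2 (ii),

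$$\mathbb E\Psi_{\lambda_m}(\mathbf y^{t_1})\le\mathbb E\Psi_{\Lambda_{t_0}}(\mathbf y^{t_0})+\frac{\alpha_m^2M^2}{\lambda_m}(qNn_m+2BH).$$

The sum of the $\eta^s$ over the stage has mean $2\lambda_{m-1}$. The Chernoff bound for the independent variables $b^s/B\in[0,1]$ gives

$$\mathbb P(\Lambda_{t_0}<\lambda_{m-1})\le e^{-\sigma n_m/8}\le\frac{35}{(\sigma n_m)^2}.$$

By Lemma 4.3 (i), $\Psi_{\Lambda_{t_0}}\le\Psi_{\lambda_{m-1}}$ outside this event, and $\Psi_{\Lambda_{t_0}}\le\Psi_{\lambda_{m-1}}+4\lambda_mBM^2$ always. Since $H\ge1$, it follows that

$$\mathbb E\Psi_{\lambda_m}(\mathbf y^{t_1})\le\mathbb E\Psi_{\lambda_{m-1}}(\mathbf y^{t_0})+\frac{\lambda_mM^2}{\sigma^2}\Big(\frac{256\,qN}{n_m}+\frac{652\,BH}{n_m^2}\Big).$$

We sum over $m$, using $\sum_m\lambda_m/n_m\le\lambda_0/n$ and $\sum_m\lambda_m/n_m^2\le\lambda_0/n^2$. At the two ends of the run,

$$\Psi_{\lambda_0}(\mathbf y^0)\le f^\star+\frac{R^2}{2\lambda_0},\qquad p(\mathbf y^T)\le\Psi_{\lambda_K}(\mathbf y^T)+\frac{\lambda_0BM^2}{2n^3}.$$

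Therefore

$$\mathbb E\big[p(\mathbf y^T)-f^\star\big]\le\frac{R^2}{2\lambda_0}+\frac{800\,\lambda_0M^2(BH+qNn)}{\sigma^2n^2},$$

which is (4). The stated value of $a$ gives $40RM\sqrt{BH+qNn}/(\sigma n)$. This is at most $80\,\Phi(T)$, because $n>T/2$. ■

## V. Lower Bounds

In this section, we fix arbitrary step-sizes and write $\Sigma=\sum_{t<T}\alpha^t$ and $\kappa=M/4$. If $\Sigma$ is small, the algorithm cannot reach a distant optimum. If $\Sigma$ is large, it can be driven away from an optimum at which it started.

### A. A Family of Test Problems

Let $S\le2$. Let $\phi_i:\mathbb R^S\to[0,\infty)$ be convex and piecewise linear, with $\phi_i(\mathbf 0)=0$ and with subgradients of $1$-norm at most $\kappa$. Take

$$X_i=[-\ell,\ell]^S,\qquad\mathbf g_i(\mathbf x)=\mathbf x,\qquad f_i(\mathbf x)=\phi_i(\mathbf x)-\kappa\mathbf 1^\top\mathbf x.$$

Assumption 2.1 holds with $\boldsymbol\mu^\star=\kappa\mathbf 1$ and $f^\star=0$. Each subgradient of $f_i$ is non-positive and has $1$-norm at most $M$. Hence $\mathbf x\le\mathbf y_i+\rho\mathbf 1$ with $\rho\ge0$ implies $f_i(\mathbf x)+M\rho\ge f_i(\mathbf y_i)$, and so $p_i=f_i$ on $X_i$. In particular, $\mathbf y=\mathbf 0$ is optimal.

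For $\ell$ large, the iterates up to time $T$ stay in the interior of the boxes. Then (3) becomes

$$\mathbf y^{t+1}=\mathbf y^t-\alpha^tL^t\mathbf s^t,\qquad\mathbf s_i^t\in\partial\phi_i(\mathbf y_i^t),$$

with any choice of subgradients allowed, and the error is $\sum_i\phi_i(\mathbf y_i^T)$. Below we specify only the $\phi_i$, the initial point and the subgradients.

*Lemma 5.1:* Some instance with $S=1$ has expected error at least $\min\{\kappa R/2,\ R^2/(4\sigma\Sigma)\}$.

*Proof:* Let $\phi_1(y)=\delta|y|$ with $\delta=\min\{\kappa,R/(2\sigma\Sigma\sqrt{d_1})\}$, and let the other $\phi_i$ vanish. Start at $\mathbf y^0=RL\mathbf e_1/\sqrt{d_1}$, which has norm $R$. Then

$$\mathbb E\,y_1^T\ge R\sqrt{d_1}-\delta\sigma\Sigma d_1\ge R\sqrt{d_1}/2.$$

Multiplying by $\delta$ gives the claim. ■

Square-summable step-sizes have $\Sigma=o(\sqrt T)$. By Lemma 5.1, they cannot give the worst-case rate $1/T$.

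### B. One Resource on a Fixed Graph

*Lemma 5.2:* Suppose that the graph is fixed, $\Sigma>0$, and $T$ exceeds a threshold depending only on $\mathcal G_u$. Then some instance with $S=1$ has error at least $\kappa^2BH\Sigma/(1024\,T^2)$.

*Proof:* Choose $j,k$ with $\mathbf h_{\{k\}}(j)=H$. Set

$$\epsilon=\frac{\kappa\Sigma}{4T},\qquad\delta=\frac{\epsilon H}{8\Sigma}=\frac{\kappa H}{32T},$$

so that $\delta\le\kappa$ for $T\ge H$. Let $\phi_k=0$, and let $\phi_i(y)=\max\{-\delta y,\kappa y\}$ for $i\ne k$. Start at $\mathbf y^0=\mathbf 0$. Then $\mathbf y^t=-L\mathbf u^t$, where $\mathbf u^t=\sum_{\tau<t}\alpha^\tau\mathbf s^\tau$ and $u_k^t=0$.

*Step 1: it suffices to reach $u_j^t\ge\epsilon H/4$ at some time $t\le T$.* Let $W$ be the inverse of $L$ with row and column $k$ deleted. The maximum principle gives $0\le W_{ji}\le W_{jj}$. The commute time identity [15, Chapter 2] states that $2BW_{jj}=\mathbf h_{\{k\}}(j)+\mathbf h_{\{j\}}(k)$, so $W_{jj}\le H/B$.

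Since $u_j^T=-\sum_{i\ne k}W_{ji}y_i^T$, the error is at least $\delta Bu_j^T/H$. The coordinate $u_j$ can decrease by at most $\delta\Sigma=\epsilon H/8$ in total. If it ever reaches $\epsilon H/4$, the final error is therefore at least $\epsilon^2BH/(64\Sigma)$, which is the claimed bound.

*Step 2: a target and a path to it.* Call $\mathbf u$ *admissible* if $u_k=0$ and $(L\mathbf u)_i\ge0$ for $i\ne k$. Admissible vectors are non-negative.

Partition the nodes other than $k$ into sets $Q_0$ and $Q_1$. For $i\in Q_0$, let $\theta_i$ be the number of neighbors of $i$ outside $Q_0$. For $i\in Q_1$, let $\theta_i=0$. Put $\mathbf v^0=W\boldsymbol\theta$, extended by $v_k^0=0$. This vector is admissible, and $\mathbf v^0\le\mathbf h_{\{k\}}\le H\mathbf 1$. A uniformly random partition has $\mathbb E\theta_i\ge d_i/4$, so we can fix a partition with $v_j^0\ge H/4$.

Let $J_l=\Pi_A$, where $A$ is the complement of $Q_{l\bmod2}$. The map $J_l$ does not increase an admissible vector. It also preserves admissibility, because lowering the neighbors of an unchanged node $i$ can only increase $(L\mathbf u)_i$.

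Define $\mathbf v^{l+1}=J_l\mathbf v^l$. Then $\mathbf v^0-\mathbf v^1$ is the indicator of $Q_0$, and $J_{l+1}\mathbf v^l=\mathbf v^l$ for all $l\ge0$. Thus

$$\mathbf 0\le\mathbf v^{l+1}-\mathbf v^{l+2}\le\mathbf v^l-\mathbf v^{l+2}=J_{l+1}(\mathbf v^l-\mathbf v^{l+1}).$$

By induction, $\mathbf v^l-\mathbf v^{l+1}\le\mathbf 1$ for all $l$. The decreasing limit of $\mathbf v^l$ is harmonic off $k$, and is therefore zero. Fix $l_0$, depending only on the graph, such that $\mathbf v^{l_0}\le\mathbf 1$.

*Step 3: steering from $\mathbf 0$ to $\epsilon\mathbf v^0$.* The algorithm can wait at $\mathbf u=\mathbf 0$. From an admissible $\mathbf u^t$, it can move to any $\mathbf u^{t+1}$ with $u_k^{t+1}=0$ and

$$-\delta\alpha^t\le u_i^{t+1}-u_i^t\le\kappa\alpha^t\qquad(i\ne k),\tag{12}$$

provided that equality holds on the left whenever $(L\mathbf u^t)_i>0$. If some step has $\kappa\alpha^t\ge\epsilon H$, the algorithm can jump to $\epsilon\mathbf v^0$ at that step. Assume that there is no such step.

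Call a step *long* if $\kappa\alpha^t\ge2\epsilon$. The long steps sum to at least $\Sigma/2$, and each is smaller than $H\Sigma/(4T)$, so there are at least $2T/H$ of them. For $T\ge(l_0+1)\lceil H\rceil^2$, there are $\lceil H\rceil$ disjoint time intervals, each starting with a long step and containing exactly $l_0+1$ long steps. One of them, say $[t_0,t_1)$, has step-size sum at most $\Sigma/H\le\epsilon/\delta$.

We build the trajectory on this interval backward. Let $l(t)$ be the number of long steps in $[t,t_1)$, and note that $\mathbf 1-\mathbf e_k$ is admissible. Set $\mathbf u^{t_1}=\epsilon\mathbf v^0$ and, for $t=t_1-1,\dots,t_0+1$,

$$\mathbf u^t=\begin{cases}J_{l(t+1)}\big(\mathbf u^{t+1}+\delta\alpha^t(\mathbf 1-\mathbf e_k)\big)&\text{if step }t\text{ is long},\\ \mathbf u^{t+1}+\delta\alpha^t(\mathbf 1-\mathbf e_k)&\text{otherwise.}\end{cases}$$

By backward induction, $\mathbf u^t$ is admissible and

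$$\mathbf 0\le\mathbf u^t-\epsilon\mathbf v^{l(t)}\le\Big(\delta\sum_{\tau=t}^{t_1-1}\alpha^\tau\Big)\mathbf 1\le\epsilon\mathbf 1.$$

At a step that is not long, (12) holds with equality on the left. At a long step, the left inequality holds, and it can be strict only at nodes where $\mathbf u^t$ was made harmonic. The right inequality holds because $\mathbf u^{t+1}-\mathbf u^t\le2\epsilon\mathbf 1$.

Finally, $\mathbf 0\le\mathbf u^{t_0+1}\le2\epsilon\mathbf 1$, so the long step $t_0$ reaches $\mathbf u^{t_0+1}$ from $\mathbf u^{t_0}=\mathbf 0$. Thus $u_j^{t_1}\ge\epsilon H/4$, and Step 1 applies. ■

### C. One Resource on a Random Graph

We first give a martingale estimate that is uniform over the step-sizes.

*Lemma 5.3:* Let $Z^t$ be martingale differences with $|Z^t|\le C$ and conditional variances at least $\zeta^2>0$. If $T\ge(C/\zeta)^6$, then

$$\mathbb E\Big|\sum_{t<T}\alpha^tZ^t\Big|\ge\frac{\zeta\Sigma}{192\sqrt T}.$$

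*Proof:* Assume $\Sigma>0$, and let $U^t=\sum_{\tau<t}\alpha^\tau Z^\tau$. Let $r>0$, and let $I$ be any set of times with $C\alpha^t\le r$. We claim that

$$\mathbb E|U^T|\ge\min\Big\{\frac r2,\ \frac{\zeta^2}{48r}\sum_{t\in I}(\alpha^t)^2\Big\}.\tag{13}$$

Suppose that $\mathbb E|U^T|<r/2$. Since $\mathbb E|U^t|\le\mathbb E|U^T|$, we have $\mathbb P(|U^t|\le r)\ge1/2$ for all $t\le T$. The convex function $\omega(x)=\sqrt{r^2+x^2}-r$ satisfies $\omega(x)\le|x|$, and $\omega''\ge1/(12r)$ on $[-2r,2r]$. Hence $\mathbb E\omega(U^t)$ never decreases, and it increases by at least $(\zeta\alpha^t)^2/(48r)$ at each $t\in I$. This proves (13).

Take $r=\zeta\Sigma/\sqrt T$ and $I=\{t:C\alpha^t\le r\}$. If the steps in $I$ sum to at least $\Sigma/2$, their squares sum to at least $\Sigma^2/(4T)$, and (13) gives the result.

Otherwise, $\|\boldsymbol\alpha\|_2^2\ge r\Sigma/(2C)$, where $\boldsymbol\alpha=(\alpha^0,\dots,\alpha^{T-1})$. Apply (13) to all times, with $C\|\boldsymbol\alpha\|_2$ in place of $r$. Since $\zeta\le C$,

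$$\mathbb E|U^T|\ge\frac{\zeta^2\|\boldsymbol\alpha\|_2}{48C}\ge\frac{\zeta\Sigma}{48\sqrt2}\Big(\frac\zeta C\Big)^{3/2}T^{-1/4}.$$

The result follows from $T\ge(C/\zeta)^6$. ■

*Lemma 5.4:* There is a universal $c_1>0$ with the following property. If $q>0$ and $T$ exceeds a threshold depending only on $\mathcal G_u$ and $\nu$, then some instance with $S=1$ has expected error at least $c_1\kappa^2qN\Sigma/(\sigma T)$.

*Proof:* Agents in a set $F$ will have almost flat costs. The others will have steep costs and will pass resource randomly between the agents of $F$.

*Step 1: choice of $F$.* Let $n_{ij}$ be the number of neighbors of $i$ in $F\setminus\{j\}$, and put

$$\gamma_j=\frac1{d_j}\sum_{i\sim j,\ i\notin F}\Big(\frac{n_{ij}}{d_i}\Big)^2\in[0,1].$$

If $F$ is a uniformly random set of nodes, $i\sim j$ and $d_i\ge2$, then

$$\mathbb E\Big[\mathbb 1_{\{j\in F,\ i\notin F\}}\Big(\frac{n_{ij}}{d_i}\Big)^2\Big]\ge\frac14\Big(\frac{d_i-1}{2d_i}\Big)^2\ge\frac1{64}.$$

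The weights $1/d_j$ sum to $N$ over the ordered adjacent pairs $(i,j)$. Pairs with $d_i=1$ contribute at most $N/2$, because for $N\ge3$ the neighbor of a leaf has degree at least two. We can therefore fix $F$ with $\sum_{j\in F}\gamma_j\ge N/128$.

*Step 2: the instance.* Let $c_0=1/(4\cdot384\cdot128)$ and

$$\delta=\frac{c_0\kappa}{\sigma}\sqrt{\frac qT},\qquad\delta_j=\frac\delta{\sqrt{d_j}}.$$

For large $T$, we have $\delta\le\kappa$. Take $\phi_j(y)=\delta_j|y|$ for $j\in F$. For $i\notin F$, take $\phi_i(y)=\kappa|y|$ and always choose $s_i^t\in\{-\kappa,\kappa\}$. Start at $\mathbf y^0=\mathbf 0$.

The vectors $\boldsymbol\pi_j=\Pi_F\mathbf e_j$, $j\in F$, are non-negative and sum to $\mathbf 1$. The error is thus at least $\sum_{j\in F}\delta_j|\boldsymbol\pi_j^\top\mathbf y^T|$. Moreover,

$$-\boldsymbol\pi_j^\top\mathbf y^T=\sum_t\alpha^tZ_j^t+\sigma\sum_t\alpha^t\boldsymbol\pi_j^\top L\mathbf s^t,\qquad Z_j^t=\boldsymbol\pi_j^\top(L^t-\sigma L)\mathbf s^t.\tag{14}$$

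*Step 3: the drift.* The vector $L\boldsymbol\pi_j$ vanishes off $F$. The matrix with entries $\Gamma_{jl}=(L\boldsymbol\pi_j)_l=\boldsymbol\pi_l^\top L\boldsymbol\pi_j$, for $j,l\in F$, is symmetric. It has zero row sums, non-positive off-diagonal entries, and $\Gamma_{jj}\le d_j$. Hence

$$\sum_{j\in F}\delta_j|\boldsymbol\pi_j^\top L\mathbf s^t|\le\sum_{j,l\in F}|\Gamma_{jl}|\delta_j\delta_l\le2\sum_{j\in F}\Gamma_{jj}\delta_j^2\le2N\delta^2.$$

*Step 4: the fluctuation.* The $Z_j^t$ are martingale differences bounded by $2B\kappa$. Let $\bar{\mathbf s}$ be $\mathbf s^t$ with its entries in $F$ set to zero. Then $\boldsymbol\pi_j^\top L\bar{\mathbf s}=0$. By (9), the conditional variance of $\boldsymbol\pi_j^\top(L^t-\sigma L)\bar{\mathbf s}$ is

$$q\sum_{e=\{i,l\}}\big(\boldsymbol\pi_j(i)-\boldsymbol\pi_j(l)\big)^2(\bar s_i-\bar s_l)^2\ \ge\ q\kappa^2\sum_{i\sim j,\ i\notin F}\big(1-\boldsymbol\pi_j(i)\big)^2\ \ge\ q\kappa^2d_j\gamma_j.$$

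The last inequality holds because harmonicity at $i$ gives $1-\boldsymbol\pi_j(i)\ge n_{ij}/d_i$.

Replacing $\bar{\mathbf s}$ by $\mathbf s^t$ changes this variable by at most $2B\delta$, and $\delta/\kappa\to0$ as $T\to\infty$. For large $T$, the conditional standard deviation of $Z_j^t$ is therefore at least $\frac\kappa2\sqrt{qd_j\gamma_j}$.

Apply Lemma 5.3 to each $j\in F$ with $\gamma_j>0$. By (14), Step 3 and $\sqrt{\gamma_j}\ge\gamma_j$, the expected error is at least

$$\frac{\delta\kappa\sqrt q\,\Sigma}{384\sqrt T}\cdot\frac N{128}-2N\delta^2\sigma\Sigma=\frac{2c_0^2\kappa^2qN\Sigma}{\sigma T}.$$

All thresholds on $T$ used above depend only on $\mathcal G_u$ and $\nu$. ■

*Proof of Theorem 3.2:* The upper bound is Theorem 3.1. For the lower bound, first suppose that the minimum in Lemma 5.1 is $\kappa R/2$. This exceeds $\Phi(T)$ for large $T$.

Otherwise, the worst-case error is at least the geometric mean of $R^2/(4\sigma\Sigma)$ and the bound of Lemma 5.2 or Lemma 5.4. In this mean, $\Sigma$ cancels. For $q=0$, it equals $\Phi(T)/256$. For $q>0$, it equals

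$$\frac{\sqrt{c_1}}{8}\,\frac{RM}{\sigma}\sqrt{\frac{qN}T},$$

which is at least $\sqrt{c_1}\,\Phi(T)/16$ once $T\ge BH/(qN)$. ■

### D. Several Resources

*Proof of Theorem 3.3:* For the upper bound, repeat the proof of Theorem 3.1 using Proposition 4.2 (i). For general $S$, (10) and Lemma 4.3 (i) hold with $2M^2$ in place of $M^2$. We obtain (4) with $H$ replaced by $n$ and $M^2$ by $2M^2$. The choice $a=R/(M\sqrt n)$ gives the required order.

For the lower bound, note that $\mathrm{Err}_S$ is non-decreasing in $S$. Indeed, one can append to each $\mathbf g_i$ a component equal to $-1$, with zero initial allocation. Its multiplier always vanishes. The case $q>0$ thus follows from Theorem 3.2, and it remains to treat $S=2$ on a fixed graph.

Number the agents so that $d_1\ge2$. Let $\delta=1/(2\sqrt T)$ and $\phi_1(x,z)=\kappa\max\{|z|,\delta|x|\}$, and let the other $\phi_i$ vanish. Start at $\mathbf y^0=(L\mathbf e_1/d_1)\otimes(R,\delta R)$, which has norm at most $R$. Then $\mathbf y_1^t$ follows the subgradient method for $\phi_1/\kappa$ from $(R,\delta R)$, with step-sizes $\beta^t=\kappa d_1\alpha^t$.

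We claim that, for each $t\le T$, the reachable values of $\mathbf y_1^t$ in the strip $R(1-2\delta^2t)\le x\le R$ include one of the following:

(a) a point with $|z|=\delta x$;

(b) a segment along which $z$ varies by $2\delta R$, with $|z|>\delta x$ throughout.

Case (a) holds at $t=0$. Any segment in the strip along which $z$ varies by $2\delta R$ has an endpoint with $|z|\ge\delta x$. By continuity, such a segment either contains a point of type (a) or is of type (b).

In case (b), the gradient is constant on the segment, so the next step translates it in the $z$ direction. The preceding observation then applies.

In case (a), assume by symmetry that $z=\delta x$. The possible successors are

$$(x-\delta s,\ z-\beta^t+s),\qquad0\le s\le\beta^t.$$

If $\beta^t\ge2\delta R$, the values $0\le s\le2\delta R$ give a segment to which the observation applies. Otherwise, $s=\beta^t/(1+\delta^2)$ gives a point of type (a). In both cases, $x$ decreases by at most $2\delta^2R$. This proves the claim.

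Consequently, some run ends with $x\ge R/2$. Its error is at least $\kappa\delta R/2=RM/(16\sqrt T)$. ■

## VI. Examples

The table evaluates Theorem 3.2 for three networks and three laws $\nu$. Each entry is the order of $\mathrm{Err}_1(T)/(RM)$ for $T\ge T_0$.

| Graph | Order of $B$ | Order of $H$ | All links active | One random link missing | One random link active |
|---|---|---|---|---|---|
| Complete | $N^2$ | $N$ | $N^{3/2}/T$ | $1/\sqrt{NT}$ | $N^{3/2}/\sqrt T$ |
| Cycle | $N$ | $N^2$ | $N^{3/2}/T$ | $1/\sqrt T$ | $N/\sqrt T$ |
| Bounded-degree expander | $N$ | $N$ | $N/T$ | $1/\sqrt T$ | $N/\sqrt T$ |

The complete graph and the cycle stay connected when one link is removed. The slowdown therefore occurs even if the network is connected at every iteration.

## VII. Conclusions

In this paper, we determined the best worst-case rate that predetermined step-sizes can give Distributed Primal Decomposition, for at least three agents in the communication model of [1]. The rate is $1/T$ for one resource on a fixed graph, and $1/\sqrt T$ in all other cases. With one resource, the deviation from a proximal point method is bounded uniformly in time through the maximum hitting time, which allows long steps. Random links add fluctuations that accumulate under every such schedule. The sharp dependence on the graph for two or more resources remains open.
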